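\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{A Short Proof of the Recovery Guarantees for\\ Encoder Blind Combinatorial Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encoder blind combinatorial compressed sensing asks for a sparse binary matrix $A\in\{0,1\}^{m\times n}$ and a matrix $X\in\mathbb R^{n\times N}$ with $k$-sparse columns, given only $Y=AX$. Murray and Tanner showed that, in a random model with $k$ and $m$ proportional to $n$, their Decoder-Expander Based Factorisation (D-EBF) algorithm finds both factors with high probability from $N=\Omega(\frac nk\log^2 n)$ samples. We give a short, self-contained proof for the same algorithm and model. Each column of $A$ overlaps boundedly many others, so with constant probability a given sample displays that column in full. A union bound then replaces the surrogate algorithm, the comparison argument and the iterated conditioning of the original proof. The argument also shows that $O(\log n)$ samples and a single iteration of D-EBF suffice.
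\end{abstract}

\section{Introduction}

Compressed sensing concerns the recovery of a sparse vector $x$ from a short vector of measurements $y=Ax$. In its combinatorial form \cite{BGIKS} the encoder $A$ is sparse and binary, and $x$ can be found by peeling: one spots an entry of $x$ repeated in $y$, subtracts its contribution, and continues. The subtraction requires knowledge of $A$. Murray and Tanner \cite{MT} showed that a decoder which receives several measurement vectors can learn $A$ as it goes. Their algorithm, D-EBF, assembles the columns of $A$ from the positions of repeated values, and alternates this with peeling.

The alternation makes the algorithm hard to analyse, since each iteration depends on all the earlier ones. Our observation is that the probabilistic analysis can stop at the first iteration. If a sample uses a column of $A$ and none of the columns overlapping it, then the whole column is visible in that sample. This happens often enough that D-EBF learns all of $A$ before it subtracts anything.

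Sections \ref{sec:exp} and \ref{sec:psb} recall the setting, Section \ref{sec:contrib} states the results, and Section \ref{sec:related} compares the argument with earlier work. Section \ref{sec:alg} describes D-EBF. The complete proof of the main theorem consists of Section \ref{sec:proof} and the three short lemmas proved in Appendix \ref{app:lemmas}. It relies on no outside result.

\subsection{Compressed sensing and expander graphs}\label{sec:exp}

We write $C_l\subseteq[m]$ for the support of column $l$ of $A$, and $S_i\subseteq[n]$ for the support of column $x_i$ of $X$. Throughout, $2\le k<n$ and $0<\epsilon\le1/6$. The condition $k\ge2$ is implicit in \cite{MT}, where expansion is applied to pairs of columns.

\begin{definition}[\textbf{Expander matrix}]
The set $\mathcal E^{m\times n}_{k,\epsilon,d}$ consists of the binary $m\times n$ matrices with $d$ ones in each column such that
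\[
\Big|\bigcup_{l\in S}C_l\Big|>(1-\epsilon)d|S|\qquad\text{whenever }1\le|S|\le k.
\]
\end{definition}

\begin{definition}[\textbf{Dissociated vectors and admissible pairs}]
A vector is dissociated if its sums over distinct subsets of its support are distinct. The pair $(A,X)$ is admissible if $A\in\mathcal E^{m\times n}_{k,\epsilon,d}$ and every column of $X$ is dissociated with at most $k$ nonzeros.
\end{definition}

\subsection{The Permuted Striped Block (PSB) model}\label{sec:psb}

\begin{definition}[\textbf{PSB model} \cite{MT}]\label{def:psb}
Fix $d\in\mathbb N$ and $0<\alpha_1<\alpha_2<1$, and let $k=\alpha_1n$ and $m=\alpha_2n$. We write $Y\sim PSB(d,k,m,n,N)$ when $Y=AX$ for independent random matrices of the following form.
\begin{itemize}
\item The columns of $A$ are generated in batches of $\lfloor m/d\rfloor$, the last possibly shorter. The supports in a batch are consecutive blocks of length $d$ in a fresh, uniformly random permutation of $[m]$.
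\item The $N$ columns of $X$ are independent and dissociated, and each $S_i$ is a uniformly random $k$-subset of $[n]$.
\end{itemize}
\end{definition}

The definition in \cite{MT} includes a further inequality on $k/m$, whose purpose is to make expansion likely. The main theorem is conditional on expansion, so we do not need it. Apart from expansion we use only one property of $A$. Supports within a batch are disjoint, so a row has at most $\lceil n/\lfloor m/d\rfloor\rceil$ ones. Hence, for $m>d$,
\begin{equation}\label{eq:rows}
\text{every row of $A$ has at most $z+1$ ones, where } z=\frac{nd}{m-d}.
\end{equation}

\subsection{Summary of contributions}\label{sec:contrib}

Our main contribution is a short proof of \cite[Theorem 1.3]{MT}, stated here with a stronger third part. As in \cite{MT}, put
\[
b=\frac{d\alpha_1}{\alpha_2(1-\alpha_1)},\qquad \tau(n)=-\ln\big(1-(1-b/k)^k\big).
\]

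\begin{theorem}\label{thm:main}
Let $Y\sim PSB(d,k,m,n,N)$, condition on $A\in\mathcal E^{m\times n}_{k,\epsilon,d}$ with $\epsilon\le1/6$, and let $\hat A,\hat X$ be the output of D-EBF. There is a permutation matrix $P$ for which the following hold.
\begin{enumerate}
\item \textbf{Accuracy:} $\supp(\hat AP^T)\subseteq\supp(A)$, and every nonzero entry of $P\hat X$ equals the corresponding entry of $X$.
\item \textbf{Uniqueness:} if $Y=\hat A\hat X$, then $P\hat X=X$, and $\hat AP^T$ agrees with $A$ in every column whose row of $X$ is nonzero. If moreover $X$ has no zero row, then $\hat AP^T=A$ and the admissible factorisation of $Y$ is unique up to permutation.
\item \textbf{Success with high probability:} there are $c>0$ and $n_0$, depending only on $d,\alpha_1,\alpha_2$, such that for $n\ge n_0$, with probability at least $1-ne^{-cN}$, D-EBF stops after one iteration with $\hat AP^T=A$ and $P\hat X=X$. In particular, if $\nu>1$ is a constant and
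\begin{equation}\label{eq:N}
N\ge\nu\,\frac{8d}{3\tau(n)}\,\frac nk\,(\ln^2n+\ln n),
\end{equation}
then the failure probability is $e^{-\Omega(\log^2n)}$, and hence $O(n^{1-\sqrt\nu}\log^2n)$.
\end{enumerate}
\end{theorem}

\noindent The statement differs from that of \cite{MT} in three respects.
\begin{itemize}
\item \textbf{Zero rows of $X$:} Statement 2 is printed in \cite{MT} without the proviso on zero rows, although the text there notes that an unused column cannot be recovered. The proviso is necessary. Suppose that $kd\le m$ and that every $S_i$ equals $[k]$, an event of positive probability. The columns in use are then disjoint, and D-EBF reaches $Y=\hat A\hat X$ with $n-k$ columns of $\hat A$ still zero. Statements 1 and 3 need no proviso.
\item \textbf{Sample complexity:} for any fixed $K>0$, failure probability $n^{-K}$ is reached with $N=O(\log n)$. Thus the second logarithm in \eqref{eq:N}, which Murray and Tanner suggested was needed, can be removed.
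\item \textbf{Number of iterations:} the analysis in \cite{MT} allows $n$ iterations of the outer loop and leaves a better bound open. With high probability there is just one.
\end{itemize}

As in \cite{MT}, implied constants depend on the fixed parameters. The value of $c$ given by our proof can be exponentially small in $d$. The next result shows that the success of the first iteration does not rest on a large hidden constant. It is not used in the proof of Theorem \ref{thm:main}.

\begin{theorem}[\textbf{Explicit sample complexity}]\label{thm:explicit}
Let $A\in\mathcal E^{m\times n}_{k,\epsilon,d}$ satisfy \eqref{eq:rows}, and let $X$ be as in Definition \ref{def:psb}. Here $d$ need not be fixed, nor $k$ and $m$ proportional to $n$.
\begin{enumerate}
\item If $\sigma:=m/n+2d^2/m<1$ and $0<\delta<1$, then D-EBF recovers both factors up to permutation in one iteration, with probability at least $1-\delta$, whenever
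\[
N\ge\frac{2d}{1-\sigma}\,\frac nk\,\ln\frac{nd}{\delta}.
\]
\item The probability that D-EBF recovers $A$ up to permutation is at most $n^{-1}(1-k/n)^{-N}$.
\end{enumerate}
\end{theorem}

In the PSB model $\sigma\to\alpha_2<1$. The first part therefore retains the factor $dn/k$ of \eqref{eq:N} with one logarithm fewer, and the second shows that the remaining logarithm is necessary. Both are proved in Appendix \ref{app:explicit}.

\subsection{Related work}\label{sec:related}

The only earlier proof of the recovery theorem known to us is that of Murray and Tanner \cite{MT}. They introduce a surrogate algorithm, ND-EBF, which learns one column per iteration. They prove that both algorithms are accurate, that decoding is monotone in the information supplied, and from this that D-EBF succeeds whenever the surrogate does. The surrogate is then analysed with a multiple coupon collector bound, a count of frequently repeated values, a pigeonhole argument, and a conditional probability estimate for each of its $n$ iterations. Of these steps we keep only the accuracy of D-EBF. Its ingredients, namely the overlap test, the formula for the residual and the invariant, are due to \cite{MT}. We reprove them, with a single induction covering all the subroutines.

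Several other ideas below are standard. The unique neighbour count goes back to work on expander codes and lossless expanders \cite{SS,CRVW}. Treating equal measurements as sums of the same coefficients is the principle behind verification decoding \cite{LM} and Sudocodes \cite{SBB}. The peeling argument for a known encoder follows Jafarpour et al.\ \cite{JXHC} and, for dissociated vectors, Mendoza-Smith and Tanner \cite[Section IV]{MST}.

Waiting for a sample that isolates each column resembles the usual analysis of random group testing designs \cite{CCJS}, and the separability condition in nonnegative matrix factorisation \cite{DS}. Unique neighbours relative to a random active set also appear in the work of Arora et al.\ \cite{ABGM} on learning sparse networks. What we add is the reduction of D-EBF to its first iteration, together with the two probability estimates for that iteration.

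\section{Decoder-Expander Based Factorisation (D-EBF)}\label{sec:alg}

\subsection{Overview of the algorithm}

We restate Algorithms 3--6 of \cite{MT} in the language of sets. Put $t=2\epsilon d$, so that $t\le d/3$, and call a set \emph{large} if it has more than $d-t$ elements. A \emph{level} of column $i$ of the residual $R=Y-\hat A\hat X$ is a triple $(v,W,i)$ with $v\ne0$ and $W=\{j:r_{j,i}=v\}\neq\emptyset$. The level is large if $W$ is.

\emph{Slot} $h$ consists of column $h$ of $\hat A$, whose support we denote by $\hat C_h$, and row $h$ of $\hat X$. It is \emph{empty} if both are zero. To \emph{record} $(v,W,i)$ in slot $h$ is to set $\hat x_{h,i}\leftarrow v$ and $\hat C_h\leftarrow\hat C_h\cup W$.

D-EBF starts with $n$ empty slots. Each iteration computes $R$ and performs three steps.
\begin{enumerate}
\item \textbf{Extract and match.} Go through the levels $(v,W,i)$ of $R$.
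\begin{itemize}
\item If $W$ is large, choose $h$ maximising $|W\cap\hat C_h|$. Record the level in slot $h$ if this overlap is at least $t$, and otherwise set it aside.
\item If $W$ is not large, record the level in any slot $h$ with $\hat x_{h,i}=v$.
\end{itemize}
\item \textbf{Cluster and add.} Take the first level set aside, and group it with all other levels set aside whose sets meet its set in at least $t$ elements. Record the group in the first empty slot and remove it. Repeat until no levels remain.
\item \textbf{Decode.} For each $i$, repeat the following pass until it makes no assignment. Recompute column $i$ of $R$. For each of its levels $(v,W,i)$, choose $h$ maximising $|W\cap\hat C_h|$ among the slots with $|\hat C_h|=d$, if any, and set $\hat x_{h,i}\leftarrow v$ if this overlap is at least $t$.
\end{enumerate}
The algorithm stops when $R=0$ or an iteration makes no update.\footnote{We resolve misprints in the pseudocode of \cite{MT} by following its accompanying text. Read literally, the pseudocode also overwrites its update flag and so may stop after an earlier iteration. Our proofs cover this reading too, since Statements 1 and 2 hold after every iteration and Statement 3 concerns only the first.}

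\subsection{Partial supports and accuracy}

For $l\in S\subseteq[n]$, the rows \emph{private} to $l$ within $S$ are those in
\[
U_l(S)=C_l\setminus\bigcup_{h\in S\setminus\{l\}}C_h .
\]
Expansion enters the argument only through the following lemma.

\begin{lemma}[\textbf{Private rows and overlaps}]\label{lem:exp}
Let $A\in\mathcal E^{m\times n}_{k,\epsilon,d}$.
\begin{enumerate}
\item If $1\le|S|\le k$, then $\sum_{l\in S}|C_l\setminus U_l(S)|<t|S|$. In particular some $U_l(S)$ is large.
\item Let $W\subseteq C_l$ and $W'\subseteq C_h$. If $|W\cap W'|\ge t$, then $l=h$. The converse holds when $W$ and $W'$ are large.
\end{enumerate}
\end{lemma}

Say that a level $(v,W,i)$ \emph{belongs to} $l$ if $v=x_{l,i}$ and $W\subseteq C_l$. In the terminology of \cite{MT}, $v$ is then a singleton value and $W$ a partial support. By dissociation, a level belongs to at most one index.

\begin{lemma}[\textbf{Accuracy of D-EBF}]\label{lem:acc}
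Let $Y=AX$ with $(A,X)$ admissible. Then D-EBF terminates, and at every stage its slots can be labelled so that, for each $l$,
\begin{equation}\label{eq:inv}
\text{slot $l$ is empty, or $\hat C_l$ is a large subset of $C_l$ and $\hat x_{l,i}\in\{0,x_{l,i}\}$ for all $i$.}
\end{equation}
Moreover, every large level met in step 1 belongs to some $l$ and is recorded in slot $l$ by the end of step 2.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}. The invariant \eqref{eq:inv} is useful because it makes every residual entry a subset sum:
\begin{equation}\label{eq:res}
r_{j,i}=\sum_{l\in T_{j,i}}x_{l,i},\qquad\text{where}\quad T_{j,i}=\{l\in S_i:\ j\in C_l,\ \hat a_{j,l}\hat x_{l,i}=0\}.
\end{equation}
Since $x_i$ is dissociated, the number $r_{j,i}$ determines the set $T_{j,i}$.

\section{Theoretical guarantees for D-EBF under the PSB model}

\subsection{Recovery in one iteration}

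The following condition for success involves only $A$ and the supports $S_i$, and not the state of the algorithm. Its proof is also in Appendix \ref{app:lemmas}.

\begin{lemma}[\textbf{Recovery in one iteration}]\label{lem:one}
Let $(A,X)$ be admissible. Suppose that, for every $l$, the large sets among $\{U_l(S_i):i\in[N],\ l\in S_i\}$ cover $C_l$. Then D-EBF stops after one iteration and, in the labelling of Lemma \ref{lem:acc}, $\hat A=A$ and $\hat X=X$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Let $P$ be the final labelling given by Lemma \ref{lem:acc}, and index the slots by their labels. Statement 1 follows at once from \eqref{eq:inv}.

For Statement 2, suppose that $R=0$. By \eqref{eq:res} every $T_{j,i}$ is empty, so $\hat a_{j,l}\hat x_{l,i}\ne0$ whenever $l\in S_i$ and $j\in C_l$. With \eqref{eq:inv}, this gives $\hat X=X$, and $\hat C_l=C_l$ for every $l\in\bigcup_iS_i$. If $X$ has no zero row, then $\hat A=A$. The same reasoning applies to any other admissible factorisation of $Y$, for which D-EBF has the same output. That factorisation is therefore also a permutation of $(\hat A,\hat X)$.

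For Statement 3, fix any expander $A$ that the model can produce. This does not affect the law of $X$. Once $m\ge2d$, the row bound \eqref{eq:rows} shows that each column $l$ overlaps at most
\[
dz\le D:=\lceil 2d^2/\alpha_2\rceil
\]
other columns. Say that $S_i$ \emph{isolates} $l$ if it contains $l$ and none of these. In that case $U_l(S_i)=C_l$. Testing first $l$ and then the overlapping columns for membership in $S_i$, one at a time, we obtain for large $n$
\[
\mathbb P(S_i\text{ isolates }l)\ \ge\ \frac kn\prod_{s=1}^{D}\Big(1-\frac{k-1}{n-s}\Big).
\]
The right side tends to $\alpha_1(1-\alpha_1)^D$, so it is at least $c:=\frac12\alpha_1(1-\alpha_1)^D$ for $n\ge n_0(d,\alpha_1,\alpha_2)$. The $S_i$ are independent, and hence
\[
\mathbb P(\text{some $l$ is isolated by no $S_i$})\le n(1-c)^N\le ne^{-cN}.
\]
Outside this event Lemma \ref{lem:one} applies. The bound is uniform in $A$, so it also holds conditionally on $A\in\mathcal E^{m\times n}_{k,\epsilon,d}$.

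Finally, $\tau(n)\to-\ln(1-e^{-b})\in(0,\infty)$. Thus \eqref{eq:N} implies $N=\Omega(\log^2n)$, and then $ne^{-cN}=e^{-\Omega(\log^2n)}$.
\end{proof}

\section{Concluding remarks and potential extensions}

The recovery theorem for D-EBF rests on two facts: the algorithm never records a wrong entry, and logarithmically many samples display every column of the encoder. We close with two questions that the argument does not answer.
\begin{itemize}
\item \textbf{The sharp threshold:} for fixed $\sigma$, the bounds of Theorem \ref{thm:explicit} differ by a factor of order $d$. Do the later iterations allow D-EBF to succeed almost as soon as $X$ has no zero row?
\item \textbf{Noisy measurements:} the isolation estimate concerns supports only and is unaffected by noise, but Lemma \ref{lem:acc} relies on exact equalities. Is there a stable version of it when the subset sums are well separated?
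\end{itemize}

\appendix

\section{Supporting lemmas for Theorem \ref{thm:main}}\label{app:lemmas}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:exp} (Private rows and overlaps)}]
Suppose that the columns in $S$ cover $v$ rows, of which $u=\sum_{l\in S}|U_l(S)|$ are covered exactly once. Counting ones gives $d|S|\ge u+2(v-u)$. By expansion, $u\ge2v-d|S|>(d-t)|S|$, which is part 1.

For $l\ne h$, part 1 with $S=\{l,h\}$ gives $|C_l\cap C_h|<t$. On the other hand, two large subsets of one $C_l$ share more than $d-2t\ge t$ elements. This proves part 2.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:acc} (Accuracy of D-EBF)}]
Initially \eqref{eq:inv} holds. Suppose that it has held so far, and let $(v,W,i)$ be a level of any residual computed so far. By \eqref{eq:res} and dissociation, all $j\in W$ had the same nonempty set $T=T_{j,i}$ when that residual was computed. Hence $W\subseteq\bigcap_{l\in T}C_l$, and we obtain two facts.
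\begin{enumerate}
\item[(a)] If $|W|\ge t$, then $|T|=1$ by Lemma \ref{lem:exp}(2), so the level belongs to some $l$. This covers all large levels.
\item[(b)] If $v=x_{l,i}$, then $T=\{l\}$ by dissociation, so the level belongs to $l$.
\end{enumerate}

\emph{Steps 1 and 3.} A level updates slot $h$ only if $|W\cap\hat C_h|\ge t$ or $v=\hat x_{h,i}$. In the first case it belongs to $h$ by (a) and Lemma \ref{lem:exp}(2), and in the second by (b). In both cases the slot is already nonempty, so the update preserves \eqref{eq:inv}.

\emph{Step 2.} By Lemma \ref{lem:exp}(2), a large level belonging to $l$ was set aside exactly when slot $l$ was empty, and step 1 leaves empty slots empty. By the same lemma, two levels set aside are grouped together exactly when they belong to the same index. The groups thus correspond to distinct labels of empty slots. In particular there are enough empty slots, and we may permute their labels so that the group belonging to $l$ is recorded in slot $l$. All its levels are large, so \eqref{eq:inv} is preserved. This completes the induction and proves the last assertion of the lemma.

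\emph{Termination.} If a level belongs to $l$, then $\hat a_{j,l}\hat x_{l,i}$ was zero for $j\in W$ when the residual was computed, and it is nonzero once the level has been used. Every iteration or decoding pass that makes an update therefore enlarges $\supp(\hat A)$ or $\supp(\hat X)$. This can happen only finitely often.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:one} (Recovery in one iteration)}]
If $x$ is dissociated with support $S$, and $l\in S$, then $Ax$ takes the value $x_l$ precisely on $U_l(S)$. The first residual is $Y$, so every large $U_l(S_i)$ is the set of a level belonging to $l$. By Lemma \ref{lem:acc} it is recorded in slot $l$. Hence $\hat A=A$ when step 3 begins.

From then on, column $i$ of the residual is $A(x_i-\hat x_i)$. By \eqref{eq:inv}, $x_i-\hat x_i$ is the restriction of $x_i$ to some $S\subseteq S_i$, and so is dissociated. If $S\neq\emptyset$, some $U_l(S)$ is large by Lemma \ref{lem:exp}(1). The next pass matches this level to slot $l$ and sets $\hat x_{l,i}=x_{l,i}$. Step 3 therefore continues until $\hat X=X$, and then $R=0$.
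\end{proof}

\section{Explicit sample complexity bounds}\label{app:explicit}

This appendix proves Theorem \ref{thm:explicit}. Lemma \ref{lem:one} only requires each entry of $C_l$ to lie in some large private set, which is much more likely than isolation. To estimate the probability we average Lemma \ref{lem:exp}(1).

\begin{lemma}[\textbf{Probability that a row is shared}]\label{lem:shared}
Under the assumptions of Theorem \ref{thm:explicit}(1), let $l\in V\subseteq[n]$ with $|V|\ge\max\{k,n-z\}$. Let $S$ be uniform among the $k$-subsets of $V$ containing $l$. Then
\[
\mathbb P\big(j\notin U_l(S)\big)\le q:=\frac{t}{d-\sigma}\qquad\text{for every }j\in C_l.
\]
\end{lemma}

\begin{proof}
Let $w_j$ count the ones of row $j$ in the columns indexed by $V$. Let $\phi(s)$ be the probability that a uniform $(k-1)$-subset of $\{1,\dots,|V|-1\}$ meets $\{1,\dots,s\}$. The probability to be bounded is $\phi(w_j-1)\le\phi(u)$, where $u=\max_jw_j-1\le z$.

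The increment $\phi(s+1)-\phi(s)$ is the probability of containing one given element while avoiding $s$ others, so it is nonincreasing in $s$. As $\phi(0)=0$, it follows that $\phi(s)\ge s\phi(u)/z$ for $0\le s\le u$.

Average Lemma \ref{lem:exp}(1) over all $k$-subsets of $V$ and divide by $k$. Summing over the rows with $w_j\ge1$, we get
\[
t>\frac1{|V|}\sum_jw_j\,\phi(w_j-1)\ \ge\ \frac{\phi(u)}{z|V|}\sum_jw_j(w_j-1)\ \ge\ \phi(u)\,\frac dz\Big(\frac{d|V|}m-1\Big).
\]
The last step is Cauchy--Schwarz together with $\sum_jw_j=d|V|$. Since $|V|\ge n-z$ and $z=nd/(m-d)$,
\[
\frac dz\Big(\frac{d|V|}m-1\Big)\ \ge\ d-\frac{2d^2}m-\frac{m-d}n\ \ge\ d-\sigma .
\]
Hence $\phi(u)\le q$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:explicit}}]
For part 1, note that $m<n$, so two columns overlap. Lemma \ref{lem:exp}(2) then gives $1<t\le d/3$. Thus $d\ge4$ and $q\le\frac{d}{3(d-1)}<\frac12$.

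Fix $l$, a row $j\in C_l$ and a sample $i$. By Lemma \ref{lem:shared} with $V=[n]$, the event that $l\in S_i$ and $j\in U_l(S_i)$ has probability at least $k/(2n)$. Conditional on this event, $S_i$ is uniform among the $k$-subsets of
\[
V=\{l\}\cup\{h:j\notin C_h\}
\]
that contain $l$. Here $|V|\ge n-z$ by \eqref{eq:rows}, and $|V|\ge k$ because the event has positive probability. Apply Lemma \ref{lem:shared} to the other $d-1$ rows of $C_l$. The conditional mean of $|C_l\setminus U_l(S_i)|$ is at most $(d-1)q$, so by Markov's inequality $U_l(S_i)$ is large with conditional probability at least
\[
1-\frac{(d-1)q}{t}=\frac{1-\sigma}{d-\sigma}\ge\frac{1-\sigma}d .
\]
Each sample therefore places $j$ in a large set $U_l(S_i)$ with probability at least $p=(1-\sigma)k/(2dn)$. There are $nd$ pairs $(j,l)$, so the hypothesis of Lemma \ref{lem:one} fails with probability at most $nd\,e^{-pN}\le\delta$.

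For part 2, let $Z$ be the number of zero rows of $X$. A slot is filled only together with a nonzero entry of $\hat X$, so by \eqref{eq:inv} recovery of $A$ requires $Z=0$. The mean of $Z$ is $\mu=n(1-k/n)^N$. A given $S_i$ misses two given indices with probability
\[
\frac{(n-k)(n-k-1)}{n(n-1)}\le\Big(1-\frac kn\Big)^2,
\]
so the events that two given rows vanish have nonpositive covariance, and $\operatorname{Var}Z\le\mu$. Chebyshev's inequality gives $\mathbb P(Z=0)\le1/\mu$.
\end{proof}

\end{document}
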